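\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\E}{\mathbb{E}}
\newcommand{\method}[2]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}{\bf #1}\begin{itemize}#2\end{itemize}\end{minipage}}\par\medskip}

\begin{document}

\title{Iteration-complexity of variance-reduced, tensor and cutting-plane methods on manifolds of non-negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study geodesically convex minimization on a complete Riemannian manifold of non-negative sectional curvature, starting within distance $R$ of a minimizer. No upper curvature bound, injectivity radius or diameter enters the results. For an average of $m$ convex $C^2$ functions with $L$-Lipschitz gradients, a randomized method reaches expected error $\epsilon$ with $\tilde{\mathcal O}(m+\sqrt{mLR^2/\epsilon})$ component gradients. For a convex function with bounded Hessian whose covariant derivative of order $r+1$ is bounded by $L_r$, a randomized method needs $\tilde{\mathcal O}((L_rR^{r+1}/\epsilon)^{2/(3r+1)})$ calls to an oracle of order $r$. Up to logarithmic factors, these are the optimal Euclidean bounds. For a $\tau$-Lipschitz convex function in dimension $n$, a deterministic method needs $\mathcal O(n^2\log(2+\tau R/\epsilon))$ first-order queries, geometric computations not being counted. If the solution set is bounded, this last bound requires only non-negative Ricci curvature.

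\medskip\noindent
{\bf keywords:} Complexity, acceleration, variance reduction, tensor method, cutting-plane method, non-negative curvature.
\end{abstract}

\section{Introduction}

A basic question of Riemannian optimization is how much of the Euclidean complexity theory survives in a curved space. Negative curvature has an unavoidable cost; see \cite{HM,CB}. For non-negative curvature, Bento, Ferreira and Melo \cite{BFM} showed that the gradient and subgradient methods keep their Euclidean rates on every complete manifold, however large the curvature is. Their analysis of the proximal point method needs the opposite sign. They concluded by asking for accelerated schemes and for stochastic methods.

Accelerated Riemannian gradient methods were later developed in \cite{AS,KY,MRCP,Zhou}, among other works, under two-sided curvature bounds on a region with unique geodesics. Without an upper bound, \cite{Park} obtained the rate $\mathcal O(k^{-1.27})$ in non-negative curvature, under a stronger notion of convexity. Riemannian variance reduction, without acceleration, was introduced in \cite{ZRS}. For methods of order $r$, \cite{Han} obtained the Euclidean exponent $2/(3r+1)$ with curvature-dependent constants, and showed that the dependence cannot be removed in hyperbolic space. For non-smooth problems, query bounds polynomial in the dimension and logarithmic in the accuracy are known on Hadamard manifolds \cite{Rus}, in constant curvature \cite{CMB} and on locally symmetric manifolds \cite{Ell}.

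These results do not reach the generality of \cite{BFM}. The optimal Euclidean methods for finite sums \cite{Kat,Cat} and for higher-order oracles \cite{MS,KG} rely on the strong convexity of the squared distance. In the setting of \cite{BFM} that function may be neither convex nor differentiable. The centerpoint argument behind cutting-plane methods meets a further difficulty, since the manifold need not be contractible.

We prove the following three bounds on every complete manifold of non-negative curvature. Here $R$ bounds the distance from the initial point to a minimizer. In the first two bounds, error and cost are measured in expectation.
\begin{itemize}
\item For an average of $m\ge2$ convex $C^2$ functions with Hessians bounded by $L$, accuracy $\epsilon$ is reached with
\[
\mathcal O\Big(m\log\log(2m)+\sqrt{m\log m\,\log\log(2m)\,LR^2/\epsilon}\Big)
\]
component gradients (Theorem~\ref{th:vr}). The Euclidean lower bound is $\Omega(m+\sqrt{mLR^2/\epsilon})$; see \cite{WS}.
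\item For a convex $C^{r+1}$ function with $\|\Hess f\|\le L$ and $\|\nabla^{r+1}f\|\le L_r$, accuracy $\epsilon\le L_rR^{r+1}$ is reached with
\[
\mathcal O_r\Big((L_rR^{r+1}/\epsilon)^{2/(3r+1)}\log^{3/2}(2+LR^2/\epsilon)\Big)
\]
oracle calls of order $r$ (Theorem~\ref{th:tensor}). The exponent is the optimal Euclidean one; see \cite{ASS,GKNS}.
\item For a $\tau$-Lipschitz convex function, $\mathcal O(n^2\log(2+\tau R/\epsilon))$ first-order queries suffice (Theorem~\ref{th:cut}). This follows from a covering-number bound valid on every complete manifold that has a convex exhaustion function. It counts queries only.
\end{itemize}
To our knowledge, none of these bounds has been published in this generality.

The first two rest on one idea. Acceleration does not need a proximal point, but only the inequality that a proximal point satisfies. The gradient flow satisfies that inequality too, and in non-negative curvature an \emph{unbiased} random simulation of the flow inherits it up to a variance term. We construct such simulations with few oracle calls. Two estimates replace the missing Euclidean tools: a co-coercivity inequality with a logarithmic loss, and a bound on the length of an inexact gradient trajectory.

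Several ingredients are borrowed. The outer iteration is that of Nesterov and G\"uler \cite{Nes,Gul}, with a Lyapunov function as in \cite{BT} written in terms of distances. That its continuous-time analysis uses only a lower curvature bound can be seen in \cite{AOBL}. Momentum around SVRG epochs \cite{JZ} appears in \cite{KatX}, geometric epoch lengths in \cite{LJ}, and the doubly logarithmic schedule in \cite{SJM}. Fixing the proximal parameters of a tensor method in advance and amortizing its inner work is an idea of \cite{KG}.

Section~\ref{sec:aux} collects the geometric tools and states the problem. Section~\ref{sec:acc} describes the accelerated scheme. Sections~\ref{sec:vr}, \ref{sec:tensor} and~\ref{sec:cut} treat the three methods, and Section~\ref{sec:final} lists what is left open.

\section{Notations and basic results}\label{sec:aux}

Throughout, $M$ is a complete connected Riemannian manifold of dimension $n$, with distance $d$. We write $\rho_q(p):=d^2(p,q)/2$. For $p,q\in M$ we fix, in a Borel way, a vector $\log_pq\in T_pM$ with $\exp_p(\log_pq)=q$ and $\|\log_pq\|=d(p,q)$. We denote by $P_{q\to p}$ the parallel transport from $q$ to $p$ backwards along $t\mapsto\exp_p(t\log_pq)$. Minimal geodesics need not be unique.

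The first result is the hinge form of Toponogov's theorem, in which only one side has to be minimal; see \cite[Theorem 2.2]{CE}.

\begin{proposition}\label{pr:top}
If $M$ has non-negative sectional curvature, then
\[
\rho_q(\exp_pv)\le\rho_q(p)-\langle v,\log_pq\rangle+\tfrac12\|v\|^2,\qquad p,q\in M,\quad v\in T_pM.
\]
\end{proposition}

\begin{corollary}\label{cr:extra}
Let $M$ have non-negative sectional curvature, and let $x=\exp_p(-\beta\log_pp')$ with $\beta\ge0$. Then
\[
\rho_q(x)\le(1+\beta)\rho_q(p)-\beta\rho_q(p')+\beta(1+\beta)\rho_p(p'),\qquad q\in M.
\]
\end{corollary}
\begin{proof}
Apply Proposition~\ref{pr:top} with $v=-\beta\log_pp'$, and add $\beta$ times the same inequality with $v=\log_pp'$.
\end{proof}

A function $f:M\to\mathbb R$ is \emph{convex} if it is convex along every geodesic. It is then locally Lipschitz, and at each $p$ the set $\partial f(p)$ of vectors $s$ satisfying
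\[
f(\exp_pv)\ge f(p)+\langle s,v\rangle,\qquad v\in T_pM,
\]
is non-empty; see \cite{Udr}. For differentiable convex $f$ we put
\[
B_f(q,p):=f(q)-f(p)-\langle\grad f(p),\log_pq\rangle\ge0 .
\]
If $f$ is $C^2$ and $\Hess f\le L$, Taylor's formula along a geodesic gives
\begin{equation}\label{eq:descent}
f(\exp_pv)\le f(p)+\langle\grad f(p),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}

Euclidean variance reduction uses the inequality $\|\nabla f(q)-\nabla f(p)\|^2\le2LB_f(q,p)$, whose proof involves a third point. The next lemma stays on one geodesic, so it holds on every manifold.

\begin{lemma}\label{le:coco}
Let $f$ be $C^2$ with $0\le\Hess f\le L$, and let $m>0$. Then
\[
\|P_{q\to p}\grad f(q)-\grad f(p)\|^2\le L\ln(1+m)\Big(B_f(q,p)+\frac{2L}m\rho_q(p)\Big),\qquad p,q\in M.
\]
\end{lemma}
\begin{proof}
Let $\gamma(t)=\exp_p(t\log_pq)$ and $a=(f\circ\gamma)''$. Then $0\le a\le2L\rho_q(p)$, $\|\Hess f\,\gamma'\|^2\le La$ and $B_f(q,p)=\int_0^1(1-t)a\,dt$. By the Cauchy--Schwarz inequality, the left-hand side of the claim is at most
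\[
\Big(\int_0^1\sqrt{La}\,dt\Big)^2\le L\int_0^1\frac{dt}{1-t+1/m}\int_0^1\Big(1-t+\frac1m\Big)a\,dt .
\]
The first integral equals $\ln(1+m)$, and the second is at most $B_f(q,p)+2L\rho_q(p)/m$.
\end{proof}

We also need a Taylor formula without curvature terms. Let $\nabla^if$ be the $i$th covariant derivative, with the convention $\nabla^{i+1}f(w,\cdot)=\nabla_w\nabla^if$. Multilinear forms carry the operator norm. A \emph{model of order $r$} at $z$ is a tuple $(T_1,\dots,T_r)$, where $T_i$ is an $i$-linear form on $T_zM$. To \emph{carry} the model along the step from $z$ to $\exp_zw$ is to replace each $T_i$ by the parallel transport, along that step, of
\[
\sum_{k=0}^{r-i}\frac1{k!}\,T_{i+k}(\underbrace{w,\dots,w}_{k},\cdot).
\]

\begin{lemma}\label{le:taylor}
Let $f$ be $C^{r+1}$ with $\|\nabla^{r+1}f\|\le L_r$. Start with the model $T_i=\nabla^if$ at some point, and carry it along a broken geodesic of length $\ell$. Then $\|T_1-\nabla f\|\le L_r\ell^r/r!$ at the endpoint.
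\end{lemma}
\begin{proof}
Let $c$ be the path, parametrized by arc length. Differentiating the rule above shows that $DT_i/dt=T_{i+1}(c',\cdot)$ on each piece, where $T_{r+1}:=0$. Hence the errors $E_i=\nabla^if-T_i$, $i\le r$, vanish at $t=0$ and satisfy $DE_i/dt=E_{i+1}(c',\cdot)$, with $E_{r+1}=\nabla^{r+1}f$. Integrating $r$ times gives the bound.
\end{proof}

Let $h$ be convex and bounded below, and let $o\in M$. The \emph{gradient curve} of $h$ from $o$ is a locally Lipschitz curve $z:[0,\infty)\to M$ with $z(0)=o$ such that $-z'\in\partial h(z)$ and $(h\circ z)'=-\|z'\|^2$ almost everywhere. Local existence is proved in \cite[Section 2.1]{Pet}. Global existence follows from completeness and the first estimate below.

\begin{proposition}\label{pr:flow}
For all $T>0$ and $q\in M$,
\[
d^2(z(T),o)\le T\big(h(o)-\inf h\big),\qquad T\big(h(z(T))-h(q)\big)+\rho_q(z(T))\le\rho_q(o).
\]
If $\tilde z$ is the gradient curve from $o$ of another such function $\tilde h$, then $d^2(z(T),\tilde z(T))\le4T\sup|h-\tilde h|$, the supremum being taken over the two curves up to time $T$.
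\end{proposition}
\begin{proof}
The first estimate is the Cauchy--Schwarz inequality. The first variation formula and the definition of a subgradient give, almost everywhere,
\[
(\rho_q\circ z)'\le h(q)-h(z),\qquad \big(\tfrac12d^2(z,\tilde z)\big)'\le h(\tilde z)-h(z)+\tilde h(z)-\tilde h(\tilde z).
\]
Integrate both inequalities, and use that $h\circ z$ is non-increasing.
\end{proof}

Our problem is
\begin{equation}\label{eq:P}
\min\{f(p):p\in M\},
\end{equation}
with $f$ convex. {\it We always assume that \eqref{eq:P} has a solution $p^*$, with value $f^*$, and that the initial point $p_0$ satisfies $d(p_0,p^*)\le R$, where $R>0$.}

\section{Iteration-complexity analysis}

{\it In Sections~\ref{sec:acc}--\ref{sec:tensor}, $M$ has non-negative sectional curvature and $f$ is $C^2$ with $0\le\Hess f\le L$.} Section~\ref{sec:cut} uses neither assumption.

\subsection{Accelerated scheme}\label{sec:acc}

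This subsection presents the outer and inner loops shared by the first two methods. We begin with the notion that replaces the proximal point.

\begin{definition}
Let $\lambda>0$ and $e\in\mathbb R$. A random point $y$ is a \emph{$(\lambda,e)$-step} from $x$ if
\begin{equation}\label{eq:step}
\E\big[\lambda(f(y)-f(q))+\rho_q(y)\big]\le\rho_q(x)+e\qquad\text{for all }q\in M.
\end{equation}
\end{definition}

The error $e$ may be negative. This will let us pay for inner work in Section~\ref{sec:tensor}.

\method{Accelerated scheme}{
\item[(0)] Take $\lambda_k>0$ and $t_k\ge1$ with $t_1=1$ and $\lambda_{k+1}t_{k+1}(t_{k+1}-1)\le\lambda_kt_k^2$. Put $x_0=p_0$ and $k=1$.
\item[(1)] Using fresh randomness, compute a $(\lambda_k,e_k)$-step $p_k$ from $x_{k-1}$.
\item[(2)] Put $x_k=\exp_{p_k}(-\beta_k\log_{p_k}p_{k-1})$, where $\beta_k=(t_k-1)/t_{k+1}$. Increase $k$ and return to (1).
}

\begin{proposition}\label{pr:acc}
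Suppose that each $e_k$ is a measurable function of $x_{k-1}$ that is bounded above. Then, for every $K\ge1$,
\[
\lambda_Kt_K^2\,\E[f(p_K)-f^*]\le\frac{R^2}2+\sum_{k=1}^Kt_k^2\,\E e_k .
\]
\end{proposition}
\begin{proof}
Put $F_k=f(p_k)-f^*$, $D_k=\rho_{p^*}(p_k)$, $C_k=\rho_{p_k}(p_{k-1})$ and
\[
\mathcal E_k=\lambda_kt_k^2F_k+t_kD_k-(t_k-1)D_{k-1}+t_k(t_k-1)C_k .
\]
Since $\sqrt{D_{k-1}}\le\sqrt{D_k}+\sqrt{C_k}$, the last three terms add up to at least $(\sqrt{D_k}-(t_k-1)\sqrt{C_k})^2$. Thus $\mathcal E_k\ge\lambda_kt_k^2F_k$. Moreover, $\E\mathcal E_1\le R^2/2+e_1$ by \eqref{eq:step}.

Write $t,\lambda,e,\beta$ for $t_{k+1},\lambda_{k+1},e_{k+1},\beta_k$, and $\E_k$ for the expectation given the first $k$ iterations. We use \eqref{eq:step} twice: with $q=p^*$ and Corollary~\ref{cr:extra}, and with $q=p_k$ and $d(x_k,p_k)\le\beta d(p_k,p_{k-1})$. This gives
\begin{align*}
\E_k[\lambda F_{k+1}+D_{k+1}]&\le(1+\beta)D_k-\beta D_{k-1}+\beta(1+\beta)C_k+e,\\
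\E_k[\lambda F_{k+1}+C_{k+1}]&\le\lambda F_k+\beta^2C_k+e .
\end{align*}
Multiply the first inequality by $t$ and the second by $t(t-1)$, and add. We have $t\beta=t_k-1$, so the coefficient of $C_k$ is $t\beta+t^2\beta^2=t_k(t_k-1)$. As $\lambda t(t-1)\le\lambda_kt_k^2$, we obtain $\E_k\mathcal E_{k+1}\le\mathcal E_k+t^2e$. The two displayed inequalities also show, by induction, that all terms are integrable. Summing over $k$ completes the proof.
\end{proof}

Steps will be assembled from epochs of stochastic gradient descent. In Euclidean space one would average the iterates of an epoch. Here the distance from an average to $q$ is not controlled, so we stop at a geometric time instead.

\method{Epoch from $x$, with stepsize $0<\eta\le1/(2L)$ and mean length $N\ge1$}{
\item[(0)] Put $z_0=x$. Independently of everything else, draw an integer $J\ge1$ with $\mathbb P(J>j)=(1-1/N)^j$.
\item[(1)] For $0\le j<J$, put $z_{j+1}=\exp_{z_j}(-\eta v_j)$. Given the past, $v_j$ has mean $g_j:=\grad f(z_j)$ and finite variance $\sigma_j^2$.
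\item[(2)] Return $y=z_J$.
}

In the analysis, $z_j$ is regarded as defined for all $j$. For non-negative random variables $a_j$ independent of $J$, the identity $\mathbb P(J>j)=N\,\mathbb P(J=j+1)$ gives
\begin{equation}\label{eq:geom}
\E\sum_{j<J}a_{j+1}=N\,\E a_J,\qquad \E\sum_{j<J}a_j=\E a_0+(N-1)\E a_J .
\end{equation}
To an epoch we attach the quantities
\[
\mu:=\eta N,\qquad V:=\eta^2\,\E\sum_{j<J}\sigma_j^2,\qquad\Delta:=f(x)-\E f(y).
\]

\begin{lemma}\label{le:epoch}
Let $\E_j$ denote the expectation given the past at step $j$. For every $q\in M$,
\begin{equation}\label{eq:one}
\E_j\big[\rho_q(z_{j+1})+\eta(f(z_{j+1})-f(q))\big]+\eta B_f(q,z_j)+\tfrac14\eta^2\|g_j\|^2\le\rho_q(z_j)+\eta^2\sigma_j^2 .
\end{equation}
If $V<\infty$, then
\begin{equation}\label{eq:self}
\E\rho_x(y)+\E\sum_{j<J}\Big(\eta B_f(x,z_j)+\tfrac14\eta^2\|g_j\|^2\Big)\le\mu\Delta+V,
\end{equation}
and, for every $A\ge0$ and $q\in M$,
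\begin{equation}\label{eq:chain}
\E\big[(A+\mu)(f(y)-f(q))+\rho_q(y)\big]\le A(f(x)-f(q))+\rho_q(x)+V-A\Delta .
\end{equation}
\end{lemma}
\begin{proof}
Proposition~\ref{pr:top}, inequality \eqref{eq:descent} and $\eta L\le1/2$ give
\begin{align*}
\E_j\rho_q(z_{j+1})&\le\rho_q(z_j)+\eta\big(f(q)-f(z_j)-B_f(q,z_j)\big)+\tfrac12\eta^2(\|g_j\|^2+\sigma_j^2),\\
\eta\,\E_jf(z_{j+1})&\le\eta f(z_j)-\eta^2\|g_j\|^2+\tfrac14\eta^2(\|g_j\|^2+\sigma_j^2).
\end{align*}
Their sum implies \eqref{eq:one}. Take expectations in \eqref{eq:one}, multiply by $\mathbb P(J>j)$ and sum over $j$. Summation by parts, monotone convergence (recall that $f\ge f^*$) and \eqref{eq:geom} yield
\[
\E\big[\mu(f(y)-f(q))+\rho_q(y)\big]+\E\sum_{j<J}\Big(\eta B_f(q,z_j)+\tfrac14\eta^2\|g_j\|^2\Big)\le\rho_q(x)+V .
\]
The choice $q=x$ is \eqref{eq:self}. For \eqref{eq:chain}, drop the sum and add $A\,\E[f(y)-f(q)]=A(f(x)-f(q))-A\Delta$.
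\end{proof}

In particular, by \eqref{eq:one}, the exact gradient step $\exp_x(-\eta\grad f(x))$ is an $(\eta,0)$-step from $x$.

\subsection{Variance-reduced gradient method}\label{sec:vr}

In this subsection $f=\frac1m\sum_{i=1}^mf_i$, where $m\ge2$ and each $f_i$ is $C^2$ with $0\le\Hess f_i\le L$. Put
\[
\Lambda=\ln(1+m),\qquad S=2\lceil\log_2\log_2(2m)\rceil,\qquad\bar\mu=\frac m{2L\Lambda},\qquad\mu_0=\frac1{2L},\qquad\mu_s=\sqrt{\mu_{s-1}\bar\mu}.
\]
Since $1\le\Lambda\le m$, we have $\mu_s\le\bar\mu$ for all $s$.

\method{Variance-reduced step from $x$}{
\item[(0)] Put $y_0=\exp_x(-\mu_0\grad f(x))$.
\item[(1)] For $s=1,\dots,S$, let $y_s$ be the output of an epoch from $y_{s-1}$ with $N=m$, $\eta=\mu_s/m$ and
\[
v_j=\grad f_{i_j}(z_j)-P_{y_{s-1}\to z_j}\big(\grad f_{i_j}(y_{s-1})-\grad f(y_{s-1})\big),
\]
where the indices $i_j$ are independent and uniform on $\{1,\dots,m\}$.
\item[(2)] Return $y_S$.
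}

The next lemma bounds the variance of an epoch by the decrease that the same epoch produces.

\begin{lemma}\label{le:var}
Whatever its starting point, epoch $s$ satisfies $\Delta\ge0$ and $V\le\mu_{s-1}\Delta$.
\end{lemma}
\begin{proof}
Let $a$ be the starting point, and put $\theta=\eta L\Lambda=\mu_s/(2\bar\mu)\le1/2$. The vector $v_j$ is unbiased, and
\[
\sigma_j^2\le\frac1m\sum_{i=1}^m\|\grad f_i(z_j)-P_{a\to z_j}\grad f_i(a)\|^2 .
\]
In particular $\sigma_j^2\le2L^2\rho_a(z_j)$. Applying Lemma~\ref{le:coco} to each $f_i$ and using $2\eta L\le1$, we also get
\begin{equation}\label{eq:var}
\eta^2\sigma_j^2\le\theta\Big(\eta B_f(a,z_j)+\frac1m\rho_a(z_j)\Big).
\end{equation}
Inserting \eqref{eq:var} into \eqref{eq:one} with $q=a$ gives
\[
\E\rho_a(z_{j+1})\le\Big(1+\frac1{2m}\Big)\E\rho_a(z_j)+\eta(f(a)-f^*).
\]
Since $(1+\frac1{2m})(1-\frac1m)<1$, it follows that $V<\infty$. Now sum \eqref{eq:var} over $j<J$. By \eqref{eq:geom} and \eqref{eq:self},
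\[
V\le\theta\Big(\E\sum_{j<J}\eta B_f(a,z_j)+\E\rho_a(z_J)\Big)\le\theta(\mu_s\Delta+V).
\]
Therefore $\Delta\ge0$ and $V\le2\theta\mu_s\Delta=(\mu_s^2/\bar\mu)\Delta=\mu_{s-1}\Delta$.
\end{proof}

\begin{theorem}\label{th:vr}
Let $M$ have non-negative sectional curvature, and let $f$ be the average of $m\ge2$ functions of class $C^2$ with $0\le\Hess f_i\le L$. Run the accelerated scheme with variance-reduced steps and $t_k=(k+1)/2$. Then, for every $K\ge1$,
\[
\E f(p_K)-f^*\le\frac{16\Lambda LR^2}{Sm(K+1)^2}.
\]
Consequently, an expected error of at most $\epsilon$ is reached with an expected number of component gradients of at most
\[
4Sm+16\sqrt{S\Lambda\,mLR^2/\epsilon}.
\]
\end{theorem}
\begin{proof}
Let $A_s=\mu_0+\dots+\mu_s$. The point $y_0$ is an $(A_0,0)$-step from $x$. Apply \eqref{eq:chain} to epoch $s$ with $A=A_{s-1}$. Lemma~\ref{le:var} gives $V-A_{s-1}\Delta\le0$. By induction, $y_S$ is a $(\lambda,0)$-step from $x$ with $\lambda=A_S$.

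We have $\mu_s=\bar\mu(\Lambda/m)^{2^{-s}}\ge\bar\mu\,m^{-2^{-s}}$, which is at least $\bar\mu/2$ when $s\ge S/2$. Hence $\lambda\ge S\bar\mu/4=Sm/(8L\Lambda)$. Since $t_{k+1}(t_{k+1}-1)\le t_k^2$, Proposition~\ref{pr:acc} gives $\E f(p_K)-f^*\le2R^2/(\lambda(K+1)^2)$. This proves the first claim.

An epoch uses one full gradient and, on average, $2m$ further component gradients. So a step costs at most $m+3Sm\le4Sm$ in expectation. The second claim follows with $K=\lceil4R\sqrt{\Lambda L/(Sm\epsilon)}\rceil$.
\end{proof}

The iteration itself uses only $L$ and $m$. Restarting it gives a linear rate under quadratic growth, and in particular under strong convexity.

\begin{corollary}
In the setting of Theorem~\ref{th:vr}, suppose that $f(p)-f^*\ge\frac\alpha2d^2(p,\operatorname{argmin}f)$ for some $\alpha>0$ and all $p$. Then an expected error $\epsilon$ is reached with
\[
\mathcal O\Big(\big(Sm+\sqrt{S\Lambda\,mL/\alpha}\big)\log\big(2+(f(p_0)-f^*)/\epsilon\big)\Big)
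\]
component gradients in expectation.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:vr} with the nearest minimizer and $R^2=2(f(p_0)-f^*)/\alpha$. A run of $\lceil8\sqrt{\Lambda L/(Sm\alpha)}\rceil$ iterations halves the expected error, and we restart after each run.
\end{proof}

\subsection{Tensor method}\label{sec:tensor}

Now let $r\ge2$, and let $f$ be $C^{r+1}$ with $\|\nabla^{r+1}f\|\le L_r$. An \emph{oracle call} at $z$ returns $\nabla f(z),\dots,\nabla^rf(z)$. Between calls we follow the gradient of the carried model. Doing only this would leave a bias proportional to $d(x,q)$ in \eqref{eq:step}, so we remove the bias by rare random corrections.

Fix $\ell>0$ and put $\delta=L_r\ell^r/r!$. A \emph{tensor epoch} is an epoch whose directions are chosen as follows.

\method{Direction $v_j$ of a tensor epoch}{
\item[(1)] Call the oracle at $z_j$ and reset the model if $j=0$, if step $j-1$ was corrected, or if the length travelled since the last reset exceeds $\ell$. Otherwise carry the model along step $j-1$. Let $G_j\in T_{z_j}M$ be the vector dual to $T_1$.
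\item[(2)] Draw an independent $\xi_j\in\{0,1\}$ with $\mathbb P(\xi_j=1)=1/N$.
\item[(3)] If $\xi_j=0$, put $v_j=G_j$. If $\xi_j=1$, call the oracle at $z_j$, put $v_j=G_j+N(g_j-G_j)$, and say that step $j$ is \emph{corrected}.
}

Lemma~\ref{le:taylor} gives $\|G_j-g_j\|\le\delta$. The direction $v_j$ is unbiased with $\sigma_j^2\le N\delta^2$, so $V\le\mu^2\delta^2$. Put
\[
W:=\mu\Delta+2\mu^2\delta^2 .
\]
Then \eqref{eq:self} implies
\begin{equation}\label{eq:W}
\E\rho_x(y)+\tfrac14\eta^2\,\E\sum_{j<J}\|g_j\|^2+\mu^2\delta^2\le W .
\end{equation}
This controls the displacement of an epoch, whereas the number of calls depends on the length of its path. The next lemma compares the two; for Euclidean bounds of this kind, see \cite{GBR}. We write $H_h=\sum_{i=1}^h1/i$.

\begin{lemma}\label{le:length}
Let $z_{j+1}=\exp_{z_j}(-\eta G_j)$ for $0\le j<h$, where $0<\eta\le1/(2L)$ and $\|G_j-\grad f(z_j)\|\le\delta$. Then
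\[
\sum_{j<h}\eta\|G_j\|\le\sqrt{2H_h}\,d(z_0,z_h)+8\eta\delta hH_h .
\]
\end{lemma}
\begin{proof}
Put $a_j=\eta\|G_j\|$, $a=\sum_{j<h}a_j$ and $q=z_h$. By \eqref{eq:descent}, $\eta(f(z_{i+1})-f(z_i))\le-\frac34a_i^2+\eta\delta a_i$. Hence
\[
\eta(f(q)-f(z_j))\le-\frac34\sum_{i=j}^{h-1}a_i^2+\eta\delta a .
\]
Proposition~\ref{pr:top}, convexity and $d(z_j,q)\le a$ now give
\[
\rho_q(z_{j+1})-\rho_q(z_j)\le\eta(f(q)-f(z_j))+\eta\delta a+\frac12a_j^2\le-\frac14\sum_{i=j}^{h-1}a_i^2+2\eta\delta a .
\]
Summing over $j$, we obtain $\sum_{i<h}(i+1)a_i^2\le2d^2(z_0,z_h)+8\eta\delta ha$. By the Cauchy--Schwarz inequality, $a^2\le H_h\big(2d^2(z_0,z_h)+8\eta\delta ha\big)$. Solving for $a$ gives the claim.
\end{proof}

\begin{lemma}\label{le:calls}
The expected number of oracle calls in a tensor epoch is at most $3+32(1+\ln N)\sqrt W/\ell$.
\end{lemma}
\begin{proof}
Let $\nu=\sum_{j<J}\xi_j$, and let $\mathcal L$ be the total length of the uncorrected steps. There are at most $1+2\nu+\mathcal L/\ell$ calls, and $\E\nu=1$. It remains to bound $\E\mathcal L$.

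Split the uncorrected steps into maximal blocks of consecutive steps. A block begins at $x$ or just after a corrected step, and it ends at $y$ or just before one. For a corrected step, $d(z_{j+1},x)\le d(z_j,x)+\eta\|g_j\|+\mu\delta$. By the triangle inequality through $x$, the displacements of the blocks add up to at most
\[
Z:=d(y,x)+\sum_{j<J}\xi_j\big(2d(z_j,x)+\eta\|g_j\|+\mu\delta\big).
\]
Applying Lemma~\ref{le:length} to each block gives $\mathcal L\le\sqrt{2H_J}\,Z+8\eta\delta JH_J$.

Let $Q$ be the sum of the squares of the $\nu+1$ terms of $Z$, so that $Z^2\le(\nu+1)Q$. Since $\xi_j$ is independent of $z_j$ and $J$, \eqref{eq:geom} and \eqref{eq:W} give
\[
\E Q\le2W+\frac3N\,\E\sum_{j<J}\big(4d^2(z_j,x)+\eta^2\|g_j\|^2+\mu^2\delta^2\big)\le2W+3(8W+4W+W)=41W .
\]
From $H_J\le1+\ln J\le\ln N+J/N$ and $\E J^2\le2N^2$ we get
\[
\E[JH_J]\le N(\ln N+2),\qquad\E[H_J(\nu+1)]=\E[H_J(1+J/N)]\le2\ln N+3 .
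\]
By the Cauchy--Schwarz inequality and $\mu\delta\le\sqrt W$,
\[
\E\mathcal L\le\sqrt{82(2\ln N+3)W}+8(\ln N+2)\sqrt W\le32(1+\ln N)\sqrt W.\qedhere
\]
\end{proof}

We now chain epochs of doubling length, so that each $W$ enters \eqref{eq:step} with a negative sign.

\method{Tensor step from $x$, with parameters $\lambda$ and $\ell$}{
\item[(0)] Let $S\ge0$ be the least integer with $\eta:=2^{-S}\lambda\le1/(2L)$. Put $y_0=\exp_x(-\eta\grad f(x))$.
\item[(1)] For $s=1,\dots,S$, let $y_s$ be the output of a tensor epoch from $y_{s-1}$ with stepsize $\eta$ and $N=2^{s-1}$.
\item[(2)] Return $y_S$.
}

\begin{theorem}\label{th:tensor}
Let $M$ have non-negative sectional curvature, and let $r\ge2$. Let $f$ be $C^{r+1}$ with $0\le\Hess f\le L$ and $\|\nabla^{r+1}f\|\le L_r$, where $L_r>0$. Fix $K\ge1$, and run $K$ iterations of the accelerated scheme with tensor steps and
\[
t_k=\frac{k+r}{r+1},\qquad\ell_k=\frac R{t_k\sqrt K},\qquad\lambda_k=\frac{r!}{L_r\ell_k^{\,r-1}} .
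\]
Then
\[
\E f(p_K)-f^*\le\frac{c_rL_rR^{r+1}}{K^{(3r+1)/2}},\qquad c_r:=\frac{3(r+1)^{r+1}}{2\,r!},
\]
and the expected number of oracle calls is $\mathcal O(K\log^{3/2}(2+L\lambda_K))$. Consequently, for $0<\epsilon\le L_rR^{r+1}$, an expected error $\epsilon$ is reached with
\[
\mathcal O_r\Big((L_rR^{r+1}/\epsilon)^{2/(3r+1)}\log^{3/2}(2+LR^2/\epsilon)\Big)
\]
oracle calls in expectation, where the implied constant depends only on $r$.
\end{theorem}
\begin{proof}
Consider one tensor step. Epoch $s$ has $\mu=\mu_s:=2^{s-1}\eta$, and the weight accumulated before it is $\eta+\mu_1+\dots+\mu_{s-1}=\mu_s$. Let $W_s$ be its quantity $W$, which is a function of $y_{s-1}$. In \eqref{eq:chain} with $A=\mu_s$ we have $V-A\Delta\le3\mu_s^2\delta^2-W_s$. Since $3\sum_s\mu_s^2\le\lambda^2$, the point $y_S$ is a $(\lambda,e)$-step from $x$ with
\[
e=\lambda^2\delta^2-\omega,\qquad\omega:=\E\sum_{s=1}^SW_s\ge0 .
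\]
By Lemma~\ref{le:calls}, the bound $1+\ln N\le S$ and the Cauchy--Schwarz inequality, its expected cost is at most
\begin{equation}\label{eq:cost}
1+3S+32S^{3/2}\sqrt\omega/\ell .
\end{equation}

We turn to the outer loop. The parameter $\lambda_k$ is proportional to $t_k^{r-1}$, and convexity of $t\mapsto t^{r+1}$ gives $t_k^{r+1}\ge t_{k+1}^{r+1}-t_{k+1}^r$. So the condition in step (0) of the scheme holds. Also $\lambda_k\delta_k=\ell_k$, whence $\sum_{k\le K}t_k^2\lambda_k^2\delta_k^2=R^2$. Proposition~\ref{pr:acc} yields
\begin{equation}\label{eq:budget}
\lambda_Kt_K^2\,\E[f(p_K)-f^*]+\sum_{k=1}^Kt_k^2\,\E\omega_k\le\frac32R^2 .
\end{equation}
The error bound follows, because $\lambda_Kt_K^2=r!\,t_K^{r+1}K^{(r-1)/2}/(L_rR^{r-1})$ and $t_K\ge K/(r+1)$. Inequality \eqref{eq:budget} also gives
\[
\sum_{k=1}^K\frac{\E\sqrt{\omega_k}}{\ell_k}\le\frac{\sqrt K}R\sum_{k=1}^Kt_k\sqrt{\E\omega_k}\le\sqrt{3/2}\,K .
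\]
Every step has $2^S\le\max\{1,4L\lambda_K\}$, so summing \eqref{eq:cost} proves the bound on the number of calls.

Finally, take $K=\lceil(c_rL_rR^{r+1}/\epsilon)^{2/(3r+1)}\rceil$. Since $t_K\le K$,
\[
\lambda_K\le\frac{r!\,K^{3(r-1)/2}}{L_rR^{r-1}}=\mathcal O_r\Big(\frac{R^2}{\epsilon K^2}\Big),
\]
and the last claim follows.
\end{proof}

The method solves no subproblem. A tensor step makes $2^S$ geodesic moves on average, so the whole run makes $\mathcal O_r(K+LR^2/(\epsilon K))$ moves in expectation. This can be much larger than the number of oracle calls.

\subsection{Cutting-plane method}\label{sec:cut}

In this subsection $f$ may be non-smooth, and the oracle returns $f(p)$ and an arbitrary $s\in\partial f(p)$. The only hypothesis on the complete manifold $M$ is that it has a \emph{convex exhaustion function}, that is, a convex function $b$ with compact sublevel sets. This holds on Hadamard manifolds. It holds in non-negative sectional curvature by a theorem of Cheeger and Gromoll \cite{CG}. It also holds, with $b=f$, whenever the solution set of \eqref{eq:P} is bounded, because $f$ then grows at least linearly with the distance from $p^*$ outside a ball.

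\begin{definition}
A non-zero vector $s\in T_pM$ is \emph{admissible} if it is a subgradient at $p$ of some convex function on $M$ that is bounded below. A vector $s\in T_pM$ \emph{discards} an open set $U$ if $\langle s,v\rangle>0$ for some $v\in T_pM$ with $\exp_pv\in U$.
\end{definition}

Neither notion depends on $f$. If $s\in\partial f(p)$ discards $U$, then $f(p)<\sup_Uf$.

On a Hadamard manifold, Rusciano \cite{Rus} extended the classical centerpoint theorem: for a given measure, there is a point at which every half-space carries a fraction $1/(n+1)$ of the mass. To allow arbitrary topology and cut loci, we ask for this property only in admissible directions. We then apply Brouwer's theorem to a simplex of convex functions rather than to a subset of $M$.

\begin{proposition}\label{pr:center}
Let $M$ have a convex exhaustion function, and let $\mathcal U$ be a finite non-empty family of non-empty bounded open sets. Then there is a point $p$ at which every admissible vector discards at least $|\mathcal U|/(n+1)$ members of $\mathcal U$.
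\end{proposition}
\begin{proof}
Call a non-zero vector \emph{weak} if it discards fewer than $|\mathcal U|/(n+1)$ members. Suppose, for a contradiction, that there is a weak admissible vector at every point.

\emph{Step 1: a vector field.} Discarding a given $U$ is an open condition on $TM$. Hence the weak unit vectors form a closed subset $\mathcal W$ of the unit tangent bundle. Given $n+1$ vectors in a fibre $\mathcal W_p$, some $U\in\mathcal U$ is discarded by none of them. Each of them, viewed as a linear form, is non-positive on the non-empty open set $\exp_p^{-1}(U)$, and hence negative there. By Carath\'eodory's theorem, $0$ is not in the convex hull of the compact set $\mathcal W_p$. So some vector has positive inner product with all of $\mathcal W_p$. As $\mathcal W$ is closed, a continuous extension of this vector has the same property near $p$. A partition of unity gives a continuous vector field $w$ with
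\[
\langle w(p),s\rangle>0,\qquad p\in M,\quad s\in\mathcal W_p .
\]

\emph{Step 2: convex functions that decrease along $-w$.} Fix $p$, and let $\gamma(t)=\exp_p(tw(p))$. As $\mathcal W$ is closed, for small $t>0$ every weak vector $s$ at $\gamma(-t)$ satisfies $\langle s,\gamma'(-t)\rangle>0$. By assumption, one such $s$ is a subgradient of a convex function $h$ that is bounded below. Then
\[
h(p)\ge h(\gamma(-t))+t\langle s,\gamma'(-t)\rangle>h(\gamma(-t)).
\]
By continuity, there are $c>0$ and an open neighbourhood $O$ of $p$ such that
\begin{equation}\label{eq:drop}
h\big(\exp_z(-tw(z))\big)\le h(z)-ct,\qquad z\in O .
\end{equation}
By convexity, \eqref{eq:drop} remains true when $t$ is decreased.

Choose a sublevel set $\Omega=\{b\le b_0\}$ that contains every member of $\mathcal U$, and put $\Omega'=\{b\le b_0+1\}$. At a point outside $\Omega$, any subgradient of $b$ is non-zero and discards no member, so it is weak. Thus we may take $h=b$ when $p\notin\Omega$. When $p\in\Omega$, we shrink $O$ so that $O\subset\Omega'$. Cover the compact set $\Omega'$ by finitely many such neighbourhoods $O_1,\dots,O_k$, with functions $h_1,\dots,h_k$ and common constants $c$ and $t$. Put $O_0=M\setminus\Omega'$ and $h_0=b$. Let $\varphi=(\varphi_0,\dots,\varphi_k)$ be a partition of unity subordinate to this cover of $M$.

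\emph{Step 3: a fixed point.} Fix $o\in\Omega$ and $T>0$. For $\theta$ in the standard simplex of $\mathbb R^{k+1}$, put $h_\theta=\sum_j\theta_jh_j$. Let $z_\theta$ be the position at time $T$ of the gradient curve of $h_\theta$ from $o$. By Proposition~\ref{pr:flow}, these curves stay in one ball up to time $T$, and $\theta\mapsto z_\theta$ is continuous. Brouwer's theorem gives $\theta$ with $\theta=\varphi(z_\theta)$. Thus $z_\theta\in O_j$ whenever $\theta_j>0$.

If $z_\theta\notin\Omega'$, then $h_j=b$ for all these $j$, so $h_\theta=b$. This is impossible, since the gradient curve of $b$ stays in $\Omega$. Hence $z_\theta\in\Omega'$ and $\theta_0=0$. For $q=\exp_{z_\theta}(-tw(z_\theta))$, inequality \eqref{eq:drop} and Proposition~\ref{pr:flow} give
\[
ct\le h_\theta(z_\theta)-h_\theta(q)\le\frac{d^2(o,q)}{2T}.
\]
Since $z_\theta\in\Omega'$, the distance $d(o,q)$ is bounded independently of $T$. For large $T$ this is a contradiction.
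\end{proof}

\method{Cutting-plane method}{
\item[(0)] Let $\mathcal U_1$ be a smallest cover of the closed ball $\bar B(p_0,R)$ by open balls of radius $\epsilon/(2\tau)$. Put $k=1$.
\item[(1)] Let $p_k$ be a point given by Proposition~\ref{pr:center} for $\mathcal U_k$. Query $f(p_k)$ and $s_k\in\partial f(p_k)$.
\item[(2)] Let $\mathcal U_{k+1}$ consist of the members of $\mathcal U_k$ that $s_k$ does not discard. If $s_k=0$ or $\mathcal U_{k+1}=\emptyset$, return the queried point of least value. Otherwise increase $k$ and return to (1).
}

\begin{theorem}\label{th:cut}
Let $M$ have a convex exhaustion function, and let $f$ be convex and $\tau$-Lipschitz. The cutting-plane method returns a point $p$ with $f(p)-f^*\le\epsilon$ after at most $1+(n+1)\ln|\mathcal U_1|$ queries. Consequently, if $\operatorname{Ric}\ge-(n-1)\kappa$ with $\kappa\ge0$, and $0<\epsilon\le\tau R$, the number of queries is at most
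\[
1+(n+1)\Big(n\ln\big(1+8\tau R/\epsilon\big)+3(n-1)\sqrt\kappa\,R\Big).
\]
\end{theorem}
\begin{proof}
If $s_k=0$, then $p_k$ is a minimizer. Otherwise $s_k$ is admissible, and $|\mathcal U_{k+1}|\le(1-\frac1{n+1})|\mathcal U_k|$. So the method stops within the stated number of queries. If it stops with an empty family, a ball containing $p^*$ was discarded by some $s_k$. On that ball $f\le f^*+\epsilon$, and therefore $f(p_k)\le f^*+\epsilon$.

For the second claim, put $a=\epsilon/(4\tau)$ and take a maximal $2a$-separated subset of $\bar B(p_0,R)$. The open balls of radius $2a$ about its points cover $\bar B(p_0,R)$. The open balls of radius $a$ are disjoint, and they all lie within distance $2R+a$ of the centre of the one of least volume. The Bishop--Gromov inequality gives
\[
|\mathcal U_1|\le(1+2R/a)^n\,e^{(n-1)\sqrt\kappa\,(2R+a)} .
\]
Since $a\le R$, the bound follows.
\end{proof}

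In non-negative sectional curvature both hypotheses on $M$ hold, with $\kappa=0$. In the setting where \cite{BFM} obtains $\mathcal O(\tau^2R^2/\epsilon^2)$ queries, $\mathcal O(n^2\log(2+\tau R/\epsilon))$ queries therefore also suffice.

\section{Final remarks}\label{sec:final}

Theorems~\ref{th:vr} and~\ref{th:tensor} show that, for smooth convex finite sums and for oracles of any fixed order, non-negative curvature costs at most logarithmic factors over the optimal Euclidean bounds. We do not know whether these factors are necessary. We also do not know whether the tensor method can be made deterministic, or freed from the bound on the Hessian.

Theorem~\ref{th:cut} is less complete. It gives no efficient way to find the points of Proposition~\ref{pr:center}, and its bound exceeds the Euclidean complexity $\mathcal O(n\log(2+\tau R/\epsilon))$ by a factor $n$. Whether that factor can be removed under non-negative Ricci or sectional curvature is left open.

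\end{document}
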